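# Breakdown of Single-Particle Universality of the Many-Body Spectral Form Factor in Local Circuits above One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free fermions on $L$ modes with a circular unitary single-particle spectrum have an averaged many-body spectral form factor (SFF) that climbs through exponential ramps and reaches the plateau $2^L$ at time $t=L$. We show that this behavior fails in local circuits. We consider nearest-neighbor free-fermion Floquet circuits in dimension $d\ge2$, with a fixed number of modes per site. The gates conserve particle number and are independent, with phase-invariant densities bounded above and below; Haar gates are an example. We prove that the averaged SFF equals $4^{L-o(L)}$, its largest possible size, whenever $t,L\to\infty$ with $\log t=L^{o(1)}$. It settles on the plateau only at a time between $\exp(L^c)$ and $\exp(CL^3)$. The cause is a set of realizations, of probability $e^{-o(L)}$, in which almost all modes revive at time $t$. The overshoot survives nearest-neighbor interactions of strength $\lambda$ at large times up to $\min(|\lambda|^{-1/4},L^{1/2})$.

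---

The spectral form factor is a standard test of random matrix behavior in many-body systems. For interacting chaotic systems its signature is a linear ramp. For free fermions with a random matrix single-particle spectrum the ramp is exponential [1,2]. Flynn, Vidmar and Ikeda [3,4] made this exact for the circular unitary ensemble (CUE). With $L$ modes, integer $t\ge1$ and $N=\lfloor L/t\rfloor$, they found

$$K_{\rm CUE}(L,t)=(N+1)^t\left(\frac{N+2}{N+1}\right)^{L-Nt}.\tag{1}$$

This function never exceeds $2^L$, and it equals $2^L$ from the single-particle Heisenberg time $t=L$ onward.

The physical value of Eq. (1) depends on how universal it is. Ref. [1] suggested that an exponential ramp occurs in every non-interacting disordered system, and Ref. [3] expects its results to be relevant to delocalized systems with short-range couplings. Power-law hopping has been studied in Ref. [5]. In interacting circuits, locality is known to enhance the averaged SFF before a Thouless time, after which random matrix behavior is expected to set in [6,7]. To our knowledge, the late-time growth rate of the averaged SFF has not been determined for local free-fermion circuits above one dimension.

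In this Letter we determine it for random circuits in the symmetry class of Eq. (1), in every dimension $d\geq 2$ and with a fixed number of modes per site. To exponential accuracy, the SFF returns to its initial value $4^L$ after a time independent of system size, and it stays there long after the Heisenberg time. We first state the results and their consequences, then prove them, and finally add weak interactions.

***Model.—*** Place $q\ge1$ fermion modes on each site of $\{1,\dots,\ell\}^d$, with $d\ge2$, $\ell\ge3$, and open or periodic boundaries. There are $L=q\ell^d$ modes. Each nearest-neighbor bond carries a gate $g\in U(2q)$ acting on the modes of its two sites. The single-particle Floquet operator $U$ is the product of all gates in any fixed order, such as a brickwork order.

We assume throughout that:

1. The gates are independent.
2. Each gate has a density with respect to Haar measure lying between $\kappa^{-1}$ and $\kappa$.
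3. Each density is unchanged by left or right multiplication by a diagonal unitary.

Constants $C,c>0$ depend only on $d,q,\kappa$ and may change from line to line.

Let $\mathcal U$ be the second quantization of $U$. For integer $t$, the SFF is

$$K(L,t)=\mathbb E\,|\mathrm{Tr}\,\mathcal U^t|^2=\mathbb E\,|\det(1+U^t)|^2 .\tag{2}$$

For any diagonal unitary $\Phi$, the matrices $\Phi U$ and $U$ have the same law, since each phase can be absorbed into the last gate acting on its mode.

The model includes Haar gates with large $q$ in $d=3$, where a metal is expected. It also includes gates that are nearly diagonal with high probability, where localization is expected. We assume nothing about the eigenstates.

***Spectral form factor of local circuits.—*** For $t\ge16$, put

$$s=\min(t,L),\qquad \varepsilon=\frac{\log\log t}{\log s}.$$

**Theorem 1.** *For the model above and every integer $t\ge16$,*

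$$4^L e^{-C\varepsilon L}\le K(L,t)\le 4^L .\tag{3}$$

*For $t\ge\exp(CL^3)$ one has $|K(L,t)-2^L|\le1$.*

It follows that

$$\frac1L\log K(L,t)\longrightarrow\log4\qquad\text{as } t,L\to\infty \text{ with } \log t=L^{o(1)} .\tag{4}$$

The scaling form $\log K\sim Lf(t/L)$ of Ref. [3] therefore holds, but with the constant function $f\equiv\log4$. There is no ramp on the scale $t\sim L$ and no feature at the Heisenberg time. The SFF exceeds Eq. (1) by a factor of at least $2^{L-o(L)}$, and the limit is the same for every admissible gate law.

Theorem 1 also bounds the plateau time. For each $\eta>0$ there are $t_0$ and $c$, depending also on $\eta$, such that $K\ge(4-\eta)^L$ for $t_0\le t\le\exp(L^c)$. For large $L$, the last time at which $K>3^L$ thus lies between $\exp(L^c)$ and $\exp(CL^3)$.

The lower bound in Eq. (3) comes from a statement about revivals. Write $\|\cdot\|_1$ for the trace norm.

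**Theorem 2.** *For the model above there is $\varepsilon_0>0$, depending only on $d,q,\kappa$, such that for $t\ge16$ and $\varepsilon\le\varepsilon_0$,*

$$\mathbb P\left(\|U^t-1\|_1\le CLs^{-1/20}\right)\ge e^{-C\varepsilon L}.\tag{5}$$

Tuning each of the $L$ eigenvalues separately would cost an exponentially small probability. Theorem 2 says that almost all of them can be aligned at a subexponential cost.

***Calculation overview.—*** As in Lifshitz's theory of band tails [8], we find a rare structure and estimate its probability. Here the structure must control the entire spectrum while constraining only a vanishing fraction of the gates.

We cut the lattice into cubes of side $R$, called *dots*, at a cost proportional to their surface. We then thread many dots on a one-way channel, forming a *ring*. Such a channel cannot backscatter [9], so each dot only contributes a phase shift.

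If all resonances of the dots are broad, the total phase shift is a linear function of quasienergy plus a smooth fluctuation. Few parameters describe this fluctuation, so few tuned gates can cancel it. The levels of the ring are then equally spaced, and the ring revives.

The main difficulty is to make every resonance broad, since a dot may be localized. We do this with a sparse set of nearly perfect wires inside each dot. The proof uses the network description of a circuit [10], spectral averaging [11] and fractional moments [12]. The cancellation is a version of all-pass filter design [13].

***Open dots.—*** Consider the cube $\{1,\dots,R\}^d$ with only its internal gates. It has $n=qR^d$ modes.

Identify the two ends of the period, so that the world line of each mode is a circle. The gates cut these circles into arcs, called *links*. On each circle, the link containing the end of the period is *marked*. We identify links with basis vectors.

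Let $G$ be the unitary on link space that sends the incoming links of each gate to its outgoing links by the gate matrix. Let $Z$ multiply the marked links by $z$, and set $S=GZ$. A nonzero solution of $\psi=S\psi$, restricted to the marked links, is an eigenvector of the Floquet operator with eigenvalue $1/z$. This description applies to any circuit.

Let $\Pi_w$ be the projection that removes link $w$. Open the dot at a link $v$ of the first mode of the corner site $(1,\dots,1)$, and define its transfer function $b$ by

$$\psi=v+\Pi_vS\psi,\qquad b(z)=(S\psi)_v .\tag{6}$$

For $|z|<1$ the solution is unique. Indeed, a solution of the homogeneous equation vanishes on the marked links by comparison of norms, and hence vanishes everywhere. Comparing norms in Eq. (6) gives

$$1-|b(z)|^2=(1-|z|^2)\sum_{w\text{ marked}}|\psi_w|^2 .$$

The rational function $b$ is therefore a finite Blaschke product, and $\psi$ has no poles on the unit circle. The degree of $b$ is at most $n$, because $1-b=\det(1-S)/\det(1-\Pi_vS)$. Letting $|z|\to1$ gives the time delay

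$$\tau(z):=\sum_{w\text{ marked}}|\psi_w(z)|^2=\sum_{a:\,b(a)=0}\frac{1-|a|^2}{|z-a|^2},\qquad |z|=1.\tag{7}$$

Zeros are counted with multiplicity. Each term on the right has mean one on the circle.

We will use the following fact twice. Given a tree of bonds, route the first modes of its sites by swapping them at the bonds of the tree and passing them straight through all other gates. The links of these modes then form a single cycle, because the transpositions along a tree, multiplied in any order, give a cyclic permutation.

**Proposition 3.** *There is $C_1\ge1$ with the following property. For all large $R$ and all integers $1\le r\le R$, there is an event $\mathcal G$ with*

$$\mathbb P(\mathcal G)\ge\exp(-CR^d\log R/r)$$

*on which $b$ has exactly $n$ zeros, all satisfying*

$$|a|\le1-\gamma,\qquad\gamma=(Re^r)^{-C_1}.$$

*Given $\mathcal G$, the law of the set of zeros is rotation invariant.*

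We need two lemmas.

**Lemma 4.** *Let $p$ be a polynomial of degree at most $j\ge1$ in the entries of a Haar-distributed $g\in U(2q)$. For every contraction $g_*$,*

$$\mathbb E\,|p(g)|^{-1/(4j)}\le C\,|p(g_*)|^{-1/(4j)} .$$

*Proof.* A trigonometric polynomial $f$ of degree $j$ has modulus $c_f\prod_i|e^{i\phi}-z_i|$, with at most $2j$ factors. Moreover $\int|e^{i\phi}-z|^{-1/2}d\phi\le C(1+|z|)^{-1/2}$. Hölder's inequality then gives $\int|f|^{-1/(4j)}d\phi\le C(\max|f|)^{-1/(4j)}$.

In the Hurwitz parametrization [14], $g$ depends on $O(q^2)$ independent angles with bounded densities, and its entries have trigonometric degree at most one in each angle. Integrating the angles one at a time proves the lemma for unitary $g_*$. For a contraction, the singular value decomposition and the maximum principle give $|p(g_*)|\le\max_{U(2q)}|p|$. ∎

**Lemma 5.** *Suppose the law of $G$ is invariant under left multiplication by diagonal unitaries. Let $G'$ be $G$ with a fixed set of rows replaced by zero, and let $\chi=(1-\Pi_vG')^{-1}v$. Then $\mathbb E|\chi_x|^2\le1$ for every link $x$.*

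*If $G'=G$ and $x\ne v$, define the transmission amplitude*

$$\mathcal T=\big(G(1-\Pi_x\Pi_vG)^{-1}v\big)_x .$$

*Then $\mathbb E\min(|\chi_x|^2,4/u^2)\ge\mathbb P(|\mathcal T|\ge u)$ for every $u>0$.*

*Proof.* The inverses exist almost surely, since their determinants are polynomials in the row phases with constant term one. Also $\chi_v=1$.

For $x\neq v$, open both links by solving $\xi=\alpha v+\beta x+\Pi_x\Pi_vG'\xi$. Comparing norms gives

$$|(G'\xi)_v|^2+|(G'\xi)_x|^2\le|\alpha|^2+|\beta|^2,$$

with equality if $G'=G$. Write $(G'\xi)_x=\alpha\mathcal T+\beta\mathcal R$. Then $|\mathcal T|^2+|\mathcal R|^2\le1$, again with equality if $G'=G$.

Closing link $x$ gives $\chi_x=\mathcal T/(1-\mathcal R)$. Changing the phase of row $x$ multiplies $\mathcal T$ and $\mathcal R$ by a common phase. The average of $|\chi_x|^2$ over this phase is zero if $\mathcal T=0$, and otherwise equals $|\mathcal T|^2/(1-|\mathcal R|^2)\le1$. If $G'=G$ and $\mathcal T\ne0$, the average is exactly one, and $|\chi_x|^2\le4/|\mathcal T|^2$ for every value of the phase. ∎

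*Proof of Proposition 3.*

*Step 1: the wires.* Take the sites with first coordinate equal to $1$ modulo $r$, together with the line through the corner in the first direction. This set is connected and has at most $3R^d/r$ sites, since $d\ge2$. Every site lies within distance $r$ of it.

A spanning tree of this set defines a cycle of links through $v$, which we call the *highway*. Put $\delta=n^{-3}$, and condition on

$$|G_{w'w}|\ge1-\delta^2\quad\text{for every step } w\to w' \text{ of the highway.}\tag{8}$$

Each gate involved satisfies this with probability at least $c\delta^{8q^2}$, because the condition holds in a ball of radius $\delta^2$ around a permutation matrix. So Eq. (8) has probability at least $\exp(-CR^d\log R/r)$.

For the rest of the proof we use the conditioned law. Under it the gates are still independent and phase invariant, and their densities are at most $C\delta^{-8q^2}$. Gates that do not touch a highway site are unaffected.

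We claim that, for some $u=(Re^r)^{-C}$ and every link $x\ne v$,

$$\mathbb P(|\mathcal T|<u)\le\frac1{4n}.\tag{9}$$

*Step 2: transmission along the highway.* First let $x$ be off the highway. Choose a shortest directed path $w_0,g_1,w_1,\dots,g_m,w_m=x$ starting on the highway, where $w_{i-1}$ enters the gate $g_i$ and $w_i$ leaves it.

Then $m\le Cr$. By minimality the gates are distinct, and $g_2,\dots,g_m$ do not touch highway sites. Take $w_0$ to be the first incoming link of $g_1$ that the highway meets when it starts from $v$.

Let $G'$ be $G$ with $g_1,\dots,g_m$ replaced by zero, and let $\chi$ be as in Lemma 5. The highway from $v$ to $w_0$ avoids the deleted gates. By Eq. (8) and unitarity, each of its steps $w\to w'$ satisfies

$$|\chi_{w'}|\ge|\chi_w|-2\delta\|\chi\| .$$

There are at most $2dn$ links, so Lemma 5 gives $\mathbb E\|\chi\|^2\le2dn$. Since $\chi_v=1$, Markov's inequality yields, for large $R$,

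$$\mathbb P(|\chi_{w_0}|<\tfrac12)\le16\,\delta^2(2dn)^3\le\frac1{8n}.\tag{10}$$

If $x$ is on the highway, the same estimate with $G'=\Pi_xG$ bounds $\mathbb P(|\mathcal T|<\frac12)$ directly and proves Eq. (9).

*Step 3: transmission from the highway to $x$.* Let $x$ be off the highway again. Fix all gates except $\mathbf g=(g_1,\dots,g_m)$, and suppose $|\chi_{w_0}|\ge\frac12$. Write

$$Q(\mathbf g)=\det(1-\Pi_x\Pi_vG),\qquad P(\mathbf g)=Q(\mathbf g)\,\mathcal T(\mathbf g).$$

We have $Q(0)\neq0$ almost surely. By Cramer's rule, $P$ is a cofactor of $1-\Pi_vG$. It therefore has degree at most $2q$ in each $g_i$.

For unitary $\mathbf g$, the polynomial $y\mapsto Q(y\mathbf g)$ has no zero in $|y|<1$. Indeed, a null vector would vanish on the incoming links of every $g_i$, by comparison of norms. It would then be a null vector at $y=0$. This polynomial has degree at most $2qm$, so

$$|Q(\mathbf g)|\le4^{qm}|Q(0)| .$$

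Now let $\mathbf g_*$ consist of the contractions $|w_i\rangle\langle w_{i-1}|$. They add to $G'$ a single open chain from $w_0$ to $x$, which feeds no other link. Hence $Q(\mathbf g_*)=Q(0)$ and $\mathcal T(\mathbf g_*)=\chi_{w_0}$. In particular $|P(\mathbf g_*)|\ge|Q(0)|/2$.

Apply Lemma 4 to $g_1,\dots,g_m$ in turn. Only $g_1$ is affected by the conditioning, so

$$\mathbb E_{\mathbf g}|\mathcal T|^{-1/(8q)}\le C^m\delta^{-8q^2}.$$

Markov's inequality and Eq. (10) now give Eq. (9).

*Step 4: the zeros.* For $|z|=1$, the matrix $S$ has the same law as $G$. Set $A=4n/u^2$ and

$$X=\int_0^{2\pi}\min\big(\tau(e^{i\theta}),A\big)\frac{d\theta}{2\pi}.$$

We have $\min(\tau,A)\ge\sum_{w\text{ marked}}\min(|\psi_w|^2,4/u^2)$. Lemma 5 and Eq. (9) therefore give $\mathbb EX\ge n-\frac14$. On the other hand, $X\le\deg b\le n$ by Eq. (7). So $X\ge n-\frac12$ with probability at least $\frac12$.

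In that case $\deg b=n$. Moreover, each term on the right of Eq. (7), truncated at $A$, has mean at least $\frac12$. This truncated mean is at most $C\sqrt{A(1-|a|)}$. Hence $1-|a|\ge c/A\ge\gamma$ for a suitable $C_1$.

Let $\mathcal G$ be the event that Eq. (8) holds and that $b$ has $n$ zeros in $|a|\le1-\gamma$. Rotating the argument of $b$ amounts to multiplying gates by diagonal phases. This preserves both their law and $\mathcal G$, which proves the last assertion. ∎

***Rings and revivals.—*** We now prove Theorem 2. Set

$$\nu=\frac{t}{\lceil t/\sqrt L\rceil},\qquad R=\lceil\log^2t\rceil,\qquad r=\Big\lceil\frac{\log\nu}{400C_1}\Big\rceil,\qquad D_0=\lceil\nu^{9/10}\rceil .$$

Then $t/\nu$ is an integer and $\sqrt s/2\le\nu\le\min(t,\sqrt L)$. If $t\le\sqrt L$, then $\nu=t$.

The hypothesis $\varepsilon\le\varepsilon_0$ gives $\log s\ge1/\varepsilon_0$ and $\log t\le s^{\varepsilon_0}$. For small $\varepsilon_0$, both $\nu$ and $R$ are therefore large, $r\le R$, and

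$$\gamma^{-1},\quad q(R+2)^d,\quad\log t\ \le\ \nu^{1/100}.\tag{11}$$

*Step 1: an ideal circuit.* Pack the lattice with cubic cells of side $R+2$. Each cell has a core of side $R$ and a shell of $\sigma=(R+2)^d-R^d$ sites. Choose integers $k$ and $D\in[D_0,2D_0]$ with

$$(k+2D_0)\sigma+kn+D=\lfloor\nu\rfloor .\tag{12}$$

This is possible because $n+\sigma\le D_0$. By Eq. (11), $k\ge\nu^{0.99}/2$.

Order the cells along a path through adjacent cells, and divide them into consecutive groups of $k+2D_0$ cells. Ignore an incomplete last group. Since $d\ge2$, the union of the shells in a group is connected. Let $Y$ be a spanning tree of this union.

Define an ideal circuit $U_0$ as follows, in each group.

- On each bond of $Y$, swap the two first modes.
- In $k$ of the cells, keep the actual random gates inside the core. These cores are the dots. Join the corner of each dot to its shell by one gate that swaps first modes.
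- In $D$ other cells, join the shell to one core site by a gate acting on the two first modes, shell mode first, as
$$\begin{pmatrix}-a&\sqrt{1-|a|^2}\\ \sqrt{1-|a|^2}&\bar a\end{pmatrix},\qquad|a|<1 .$$
We call these gates *resonators*. Their parameters are chosen below, and we allow an extra phase on the first row.

All remaining gates of $U_0$ are the identity.

The first modes of $Y$, the dots and the $D$ attached core modes form a ring with $\lfloor\nu\rfloor$ modes. Modes outside the rings are idle.

The first-mode links of $Y$ form one cycle with $|Y|$ marked links. This cycle meets each dot and each resonator once. A dot multiplies the amplitude by its transfer function $b_j(z)$, where $v$ is the link cut by the joining gate. A resonator multiplies it by $(z-a)/(1-\bar az)$. The resonators can thus realize any Blaschke product $b_F$ of degree $D$.

Consequently $1/z$ is an eigenvalue of the ring whenever $|z|=1$ and

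$$B(z):=z^{|Y|}\,b_F(z)\prod_{j=1}^kb_j(z)=1 .\tag{13}$$

*Step 2: the phase shift of the dots.* Condition every dot on its event $\mathcal G$. Let $p_l=\sum a^l$, summed over the $kn$ zeros belonging to the dots of one ring. Then

$$\prod_jb_j(e^{i\theta})=e^{ikn\theta+iF(\theta)},\qquad F(\theta)=\alpha+2\,\mathrm{Im}\sum_{l\ge1}\frac{\bar p_l}{l}e^{il\theta},$$

with a constant $|\alpha|\le\pi$.

The dots contribute independently to $p_l$. Each contribution has mean zero, by rotation invariance, and has modulus at most $n(1-\gamma)^l$. Hence $\mathbb E\sum_l|p_l|/l\le n\sqrt k\log(1/\gamma)$. With probability at least $\frac12$,

$$\sum_l|p_l|/l\le\nu^{0.52}.\tag{14}$$

Assume this for every ring.

Let $F_M$ be $F$ truncated at degree $M=\lceil\nu^{1/4}\rceil$. By Eq. (11),

$$|F-F_M|\le2\nu\gamma^{-1}e^{-\gamma M}\le t^{-6}.$$

*Step 3: choosing the resonators.* Since $\nu$ need not be an integer, we also need to approximate the function $\theta$. Define

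$$\Sigma(\theta)=2\sum_{l=1}^M\frac{(-1)^{l+1}}{l}\,e^{-l^2\nu^{-2/5}/2}\sin l\theta .$$

The untruncated series is the periodic sawtooth convolved with a Gaussian of width $\nu^{-1/5}$. On the arc $|\theta|\le\pi-\nu^{-1/10}$, Gaussian tail bounds give

$$|\Sigma(\theta)-\theta|\le Ce^{-\nu^{1/10}/2}\le t^{-6}.$$

Put $f=(\nu-\lfloor\nu\rfloor)\Sigma-F_M$. By Eq. (14), we can write $f=-2\,\mathrm{Im}\,h$ on the unit circle, where $h$ is a polynomial of degree at most $M$ with $|h|\le H:=\nu^{0.55}$ on the closed disc.

Let $p=\sum_{j\le\lceil10H\rceil}h^j/j!$. Taylor's theorem gives $|pe^{-h}-1|\le e^{-H}$ on the closed disc, so $p$ has no zeros there. Its degree is at most $C\nu^{0.8}\le D$. Therefore

$$b_F(z)=z^D\,\overline{p(1/\bar z)}\,/\,p(z)$$

is a Blaschke product of degree exactly $D$. On the circle its phase is $D\theta+f(\theta)+O(e^{-H})$. We choose the resonators to realize $b_F$, as a measurable function of the gates in the dots.

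By Eq. (12), on the arc we then have

$$B(e^{i\theta})=e^{i\nu\theta+i\mathcal E(\theta)},\qquad|\mathcal E(\theta)|\le Ct^{-6},\tag{15}$$

with $\mathcal E$ real and continuous. If $\nu$ is an integer, this holds on the whole circle.

For each integer $j$ with $|2\pi j/\nu|\le\pi-2\nu^{-1/10}$, the intermediate value theorem gives a solution of $\nu\theta_j+\mathcal E(\theta_j)=2\pi j$. By Eq. (13), the numbers $e^{-i\theta_j}$ are distinct eigenvalues of the ring. Since $t/\nu$ is an integer not exceeding $t$,

$$|e^{-it\theta_j}-1|\le Ct^{-5}.\tag{16}$$

This accounts for all but $C\nu^{9/10}$ eigenvalues of the ring, and for all of them when $\nu=t$. Summing over rings gives $\|U_0^t-1\|_1\le CL\nu^{-1/10}$.

*Step 4: the probability.* Require every gate not inside a dot to lie within $t^{-5}$ of its ideal value in operator norm. Telescoping the products gives $\|U^t-U_0^t\|_1\le CLt^{-4}$. The event in Eq. (5) then occurs.

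Given the dots, these gates are independent, and each meets its requirement with probability at least $t^{-C}$. They belong to the shells, to the cells without dots, or to the leftover sites. Their number is therefore at most

$$CL\left(\frac1R+\frac{D_0}k+\frac R\ell+\frac\nu L\right).$$

Including the events $\mathcal G$ and Eq. (14), the total probability is at least

$$\exp\left\{-CL\left[\frac{\log R}{r}+\frac1\nu+\left(\frac1R+\frac{D_0}k+\frac R\ell+\frac\nu L\right)\log t\right]\right\}.$$

Here $\log R/r\le C\varepsilon$ and $(\log t)/R\le\varepsilon$. By Eq. (11) and $\nu\le\sqrt L$, the other terms in the square bracket are at most $Cs^{-c}\le C\varepsilon$. This proves Theorem 2. ∎

*Proof of Eq. (3).* The upper bound holds because $\mathcal U$ is a unitary of dimension $2^L$.

Write $\det(1+yU^t)=\sum_jc_jy^j$. Averaging over the global phase of $U$ and applying the Cauchy–Schwarz inequality gives

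$$K=\mathbb E\sum_j|c_j|^2\ge(1-\rho^2)\,\mathbb E|\det(1+\rho U^t)|^2,\qquad0\le\rho<1 .$$

Taking $\rho=0$ shows that $K\ge1$. This proves Eq. (3) when $\varepsilon>\varepsilon_0$, after enlarging $C$.

Otherwise take $\rho=1-s^{-1/20}$. For $|w|=1$,

$$\log|1+\rho w|\ge\log(1+\rho)-C|w-1|\log s ,$$

as one checks separately for $|w-1|\le1$ and $|w-1|>1$. On the event of Theorem 2, it follows that

$$|\det(1+\rho U^t)|^2\ge4^L\exp(-CLs^{-1/20}\log s).$$

Multiplying by the probability of this event and by $1-\rho^2$ gives Eq. (3). ∎

***The plateau.—*** We prove the last assertion of Theorem 1. We may write $U=\mathrm{diag}(e^{i\phi_x})\,W$, where the $L$ phases are independent and uniform and $W$ is an independent copy of $U$.

Let $e^{i\theta_j}$ and $u_j$ be the eigenvalues and normalized eigenvectors of $U$. Where the spectrum is simple,

$$J_{jx}:=\partial\theta_j/\partial\phi_x=|u_j(x)|^2 .$$

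Define $\mathcal J=\det[(U^k)_{xx}]_{k,x=1}^L$. The spectral theorem gives

$$|\mathcal J|=|\det J|\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}| .\tag{17}$$

As a polynomial in the gates, $\mathcal J$ has degree at most $L^2$ in each gate. Its modulus is at least one when $U$ is diagonal with the $L$th roots of unity as entries. Lemma 4, applied to each gate, gives $\mathbb E|\mathcal J|^{-1/(4L^2)}\le C^L$. Hence

$$\mathbb P(|\mathcal J|<2u)\le\tfrac12\,4^{-L}\qquad\text{for some } u=e^{-CL^3}.$$

Let $\chi$ be a smooth function of $|\mathcal J|$, with values in $[0,1]$ and slope at most $C/u$, that vanishes below $u$ and equals one above $2u$.

The matrix $J$ is doubly stochastic, so $|\det J|\le1$. By Eq. (17), both $|\det J|$ and every eigenvalue gap are at least $2^{-L^2}u$ on the support of $\chi$. First-order perturbation theory then bounds $J^{-1}$ and its first derivatives by $e^{CL^3}$ there. The same bound holds for $\nabla_\phi\chi$.

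The vector fields $\mathcal X_j=\sum_x(J^{-1})_{xj}\,\partial_{\phi_x}$ therefore satisfy

$$\mathcal X_j\theta_i=\delta_{ij},\qquad|\mathrm{div}(\chi\mathcal X_j)|\le e^{CL^3}.$$

They are defined on the finite cover on which the eigenvalues are labeled. We integrate over that cover and divide by $L!$.

Now expand

$$\prod_j(2+2\cos t\theta_j)=2^L+\sum_{\mathbf n\ne0}c_{\mathbf n}e^{it\mathbf n\cdot\boldsymbol\theta},\qquad\mathbf n\in\{-1,0,1\}^L,\quad\sum_{\mathbf n}|c_{\mathbf n}|\le4^L .$$

Insert $\chi$, and integrate each term by parts along a field $\mathcal X_j$ with $n_j\ne0$. This yields

$$|K-2^L|\le4^L\left[\mathbb P(|\mathcal J|<2u)+e^{CL^3}/t\right].$$

The right side is at most one for $t\ge\exp(CL^3)$, after enlarging $C$. ∎

***Crossover to interacting circuits.—*** Ref. [3] proposes the free SFF as the starting point for the crossover to many-body chaos. To examine this crossover in local circuits, replace each second-quantized gate $\hat g$ by $\hat g\,e^{-i\lambda V_g}$. Here $V_g$ is any parity-even Hermitian operator on the modes of the bond with $\|V_g\|\le1$. It may be random. Let $\mathcal U_\lambda$ be the resulting Floquet operator and $K_\lambda$ its averaged SFF.

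**Theorem 6.** *There is $t_0$, depending only on $d,q,\kappa$, such that for integers $t_0\le t\le\min(|\lambda|^{-1/4},L^{1/2})$,*

$$K_\lambda(L,t)\ge4^L\exp\left(-CL\,\frac{\log\log t}{\log t}\right).$$

For any $\eta>0$ and any sufficiently small fixed $\lambda$, the SFF of a large system therefore rises above $(4-\eta)^L$. This is exponentially larger than the Hilbert space dimension.

*Proof.* Work on the event constructed for Theorem 2. Here $\nu=t$, so Eq. (16) holds for every eigenvalue of every ring.

Call each ring and each idle mode a *block*. Every ideal gate is a direct sum over blocks. By Eq. (16), the second quantization of $U_0^t$ is a product over rings of factors $1+X$ with $\|X\|\le Ct^{-4}$. Each interacting gate equals its ideal value times a factor $1+X$ with the same bound.

Move all ideal gates in $\mathcal U_\lambda^t$ to the left. This gives

$$\mathcal U_\lambda^t=\prod_j(1+X_j),\qquad\|X_j\|\le x:=Ct^{-4},$$

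with at most $CLt$ factors. Each $X_j$ is even and is supported on at most $2q$ blocks. A block has at most $t$ modes, so each factor shares a block with at most $\Delta=Ct^2$ factors, itself included.

The normalized trace factorizes over even operators with disjoint supports. Thus $2^{-L}\mathrm{Tr}\,\mathcal U_\lambda^t$ is a polymer partition function. The polymers are the connected sets $A$ of factors, with weights $|w(A)|\le x^{|A|}$. Two polymers are incompatible, written $A'\not\sim A$, if they share a block.

We use the Kotecký–Preiss theorem [15]. Suppose that $a\ge0$ and that every polymer $A$ satisfies

$$\sum_{A'\not\sim A}|w(A')|\,e^{a(A')}\le a(A).$$

Then the partition function is nonzero, and its logarithm is a sum over clusters. The clusters incompatible with a given $A$ contribute at most $a(A)$ in total absolute value.

At most $(e\Delta)^{k-1}$ polymers of size $k$ contain a given factor. For large $t$ the condition therefore holds with $a(A)=6\Delta x|A|$. Every cluster is incompatible with some one-element polymer, so

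$$\left|\log\left(2^{-L}\,\mathrm{Tr}\,\mathcal U_\lambda^t\right)\right|\le CLt\,\Delta x\le CL/t .$$

Hence $|\mathrm{Tr}\,\mathcal U_\lambda^t|^2\ge4^Le^{-CL/t}$ on an event of probability at least $e^{-C\varepsilon L}$. ∎

***Discussion.—*** For the circuits studied here, the averaged many-body SFF has a universal growth rate on the scale $t\sim L$, but it is not the random matrix one. The rate is $\log4$ for every admissible gate law. It therefore cannot distinguish single-particle chaos from localization, and Eq. (1) does not describe these circuits even if their typical level statistics are those of the CUE.

These results concern the disorder average. The uniform global phase gives $\mathbb E\log|\mathrm{Tr}\,\mathcal U^t|^2=0$ for $t\ge1$, both here and for the CUE. In both models, the exponential size of the SFF comes from rare samples. The difference between typical and averaged free-fermion form factors is studied in Ref. [16]. Our bound converges only logarithmically, and we do not claim that the effect can be seen by direct sampling of small systems.

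Several cases are not covered. The construction needs $d\ge2$, and its one-way channels break time-reversal symmetry. It does not treat static Hamiltonians, and in particular it does not settle the case of the Anderson model. The constants depend on $q$, so Eq. (1) may still hold when $q$ grows quickly enough with $\ell$. Finding that threshold, and the true exponent of the plateau time, are natural next problems.

---

**References**

[1] M. Winer, S.-K. Jian, and B. Swingle, Phys. Rev. Lett. **125**, 250602 (2020).

[2] Y. Liao, A. Vikram, and V. Galitski, Phys. Rev. Lett. **125**, 250601 (2020).

[3] M. O. Flynn, L. Vidmar, and T. N. Ikeda, *Single-particle universality of the many-body spectral form factor*, arXiv:2410.07306.

[4] T. N. Ikeda, L. Vidmar, and M. O. Flynn, Phys. Rev. B **111**, 144312 (2025).

[5] A. Legramandi, S. Bandyopadhyay, and P. Hauke, *Many-body spectral transitions through the lens of the variable-range SYK2 model*, arXiv:2412.14280.

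[6] A. Chan, A. De Luca, and J. T. Chalker, Phys. Rev. Lett. **121**, 060601 (2018).

[7] S. J. Garratt and J. T. Chalker, Phys. Rev. X **11**, 021051 (2021).

[8] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[9] C. Barnes, B. L. Johnson, and G. Kirczenow, *Introducing directionality to Anderson localization: the transport properties of quantum railroads*, arXiv:cond-mat/9501138.

[10] J. T. Chalker and P. D. Coddington, J. Phys. C **21**, 2665 (1988).

[11] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[12] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); E. Hamza, A. Joye, and G. Stolz, Math. Phys. Anal. Geom. **12**, 381 (2009).

[13] T. I. Laakso, V. Välimäki, M. Karjalainen, and U. K. Laine, IEEE Signal Process. Mag. **13**(1), 30 (1996).

[14] K. Życzkowski and M. Kuś, J. Phys. A **27**, 4235 (1994).

[15] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

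[16] O. Martin, S. N. Majumdar, and L. Foini, *Airy distribution of the quenched spectral form factor in non-interacting fermions*, arXiv:2610.41393.
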